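# Quantile regression on curves when only exceedances are observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quantile regression on a curve when the response is never measured: a threshold is chosen, and one only learns whether it was exceeded. We construct a recursive spline estimator that needs one rank-one matrix update per observation. Suppose that the curves are bounded, that the coefficient has known Hölder smoothness $p$, and that the errors have bounded densities satisfying a scale-free shape condition, which holds for all log-concave laws. Then the conditional exceedance probabilities of the first $n$ thresholds miss their target by $O(n^{-(2p+1)/(4p+4)})$ on average. The curves and the error scales may depend arbitrarily on the past. No lower bound on the density and no eigenvalue condition is needed. This rate cannot be improved even with independent, fully observed Gaussian responses. Without the shape condition, the same recursion with another tuning converges at a slower polynomial rate.

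**Key words.** Functional data, conditional coverage, quantal response, stochastic approximation, minimax rate.

## 1. Introduction

Cardot, Crambes and Sarda (2005) introduced the model in which the conditional quantile of order $\alpha\in(0,1)$ of a response $Y$, given a curve $X$, is

$$g_\alpha(X)=\langle\Psi_\alpha,X\rangle=\int_0^1\Psi_\alpha(t)X(t)\,dt. \tag{1}$$

They had in mind agronomy, medicine and reliability. Their own application was to announce, from today's ozone curve, a level that tomorrow's peak will exceed with probability $1-\alpha$. For such a purpose, the error of a threshold is the gap between its conditional exceedance probability and $1-\alpha$.

For a coefficient of smoothness $p$, they obtained the squared prediction error $n^{-2p/(4p+1)}$, and noted that it falls short of the rate of Stone (1982). Kato (2012) obtained minimax rates with principal components, under conditions on the covariance eigenvalues. Both works assume independent observations and a conditional density bounded below at the quantile. Steinwart and Christmann (2011) replace this lower bound by an averaged one. With only an upper bound on the density, the squared coverage error is still controlled by the excess check risk (Kiyani, Pappas and Hassani, 2024). The usual bound $n^{-1/2}$ on that risk then gives a coverage error of order $n^{-1/4}$.

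All these works observe $Y$. In medicine and reliability this is often impossible. A patient receives one dose and does or does not react, and a component bears one load and does or does not break. Robbins and Monro (1951) treated this situation without covariates. Their method extends to regression (see Polyak and Juditsky, 1992, and Dong *et al.*, 2027, for a recent nonparametric quantile version), but its usual analysis again needs a lower bound on the slope at the root.

Arbitrary covariates with binary answers are studied under the name of contextual search (Lobel, Paes Leme and Vladu, 2018; Cohen, Lobel and Paes Leme, 2020). Wrong answers are handled there by reweighting a density on the parameter space, in the spirit of Burnashev and Zigangirov (1974); see Liu, Paes Leme and Schneider (2021) and Paes Leme, Podimata and Schneider (2022). The latter paper has an efficient method for the absolute error, while its method for the number of inaccurate thresholds takes time exponential in the dimension.

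We show that, under a mild condition on the shape of the errors, one bit per response is enough for the optimal coverage rate, at the computing cost of recursive least squares. The noise level may be unknown and different at every trial. The procedure learns its gain matrix from the exceedances themselves, by slightly randomizing the thresholds. For vector covariates, we also prove that it is optimal up to constants on every compact design set.

Section 2 describes the recursion, and Section 3 states the results. Section 4 discusses the hypotheses and the limits of the results. Section 5 contains the proofs.

## 2. Construction of the estimator

Trials are made in sequence. Let $\mathcal F_i$ be the $\sigma$-field of everything that precedes trial $i$, including the curve $X_i\in L^2([0,1])$. Write $\mathbb E_i$ for expectation given $\mathcal F_i$, and $F_i$ for the conditional distribution function of $Y_i$. Model (1) means that

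$$F_i(g_i)=\alpha,\qquad g_i=\langle\Psi_\alpha,X_i\rangle .$$

Apart from this, $X_i$ and $F_i$ may depend on the past in any way, including on earlier thresholds.

After seeing $X_i$, the statistician chooses a threshold $T_i$ and observes only

$$\xi_i=\mathbf 1\{Y_i\le T_i\}-\alpha .$$

The risk is

$$R_n=\frac1n\sum_{i=1}^n\mathbb E\,|F_i(T_i)-\alpha| .$$

Every trial is counted, and errors of opposite signs do not cancel.

We first define the recursion for covariates $x_i\in\mathbb R^d$. Its parameters are a positive definite matrix $\Sigma_1$ and numbers $\Lambda\ge1$, $\delta>0$ and $0<\eta\le1/2$. Put $h=1/(5\sqrt\Lambda)$ and $\mu_1=0$. At trial $i$, draw $\zeta_i$ uniformly on $[-1,1]$, independently of $(\mathcal F_i,Y_i)$, and set

$$
\begin{aligned}
\sigma_i^2&=x_i^\top\Sigma_ix_i+\delta^2, &
T_i&=x_i^\top\mu_i+h\sigma_i\zeta_i,\\
\Sigma_{i+1}^{-1}&=\Sigma_i^{-1}+4\eta h\,\xi_i\zeta_i\,\frac{x_ix_i^\top}{\sigma_i^2},\qquad &
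\mu_{i+1}&=\mu_i-\eta\,\xi_i\,\frac{\Sigma_{i+1}x_i}{\sigma_i}.
\end{aligned}\tag{2}
$$

The matrices stay positive definite, since $|4\eta h\xi_i\zeta_i|\le2/5$ and $x_i^\top\Sigma_ix_i<\sigma_i^2$. By the Sherman–Morrison formula, a trial costs $O(d^2)$ operations.

The mean of $\xi_i\zeta_i$ is nonnegative, and it measures how much $F_i$ increases over the window from which $T_i$ is drawn. To first order, $\Sigma_i$ therefore contracts only in directions where the trials are informative at the current scale. The division by $\sigma_i$ keeps very noisy trials from masking the others.

Estimating a slope by perturbing the design goes back to Venter (1967); see Spall (2000) for a matrix version. Randomized second-order updates of a similar form are used in bandit convex optimization (Lattimore and György, 2023; Fokkema *et al.*, 2024).

For curves, fix integers $q\ge m\ge1$. Let $B_1,\dots,B_d$, with $d=k+q$, be the B-splines of degree $q$ on $k$ equal subintervals of $[0,1]$. Define

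$$x_i=(\langle B_l,X_i\rangle)_{l\le d},\qquad \mathbf H_k=(\langle B_j,B_l\rangle)_{j,l},\qquad \mathbf G_k=(\langle B_j^{(m)},B_l^{(m)}\rangle)_{j,l}.$$

The matrix $\mathbf G_k$ is the roughness penalty of Cardot *et al.* (2005). It enters through the starting value

$$\Sigma_1=\frac{\delta^2}{C_0^2}\Big(\mathbf H_k^{-1}+N^{2m}(\mathbf H_k+\mathbf G_k)^{-1}\Big),\tag{3}$$

where $C_0$ bounds $\|X_i\|$ and $N\le k$ plays the role of an effective dimension. The estimator available at trial $i$ is $\widehat\Psi_i=\sum_l\mu_{i,l}B_l$.

## 3. Convergence results

We use the following hypotheses. Those involving $i$ are required almost surely for every $i$.

**(H.1)** $\|X_i\|\le C_0$.

**(H.2)** For $p=p'+\nu$, with $p'\ge0$ an integer and $0<\nu\le1$, the derivatives of $\Psi_\alpha$ of orders $0,\dots,p'$ are bounded by $C_1$, and the last one is $\nu$-Hölder with constant $C_1$.

**(H.3)** $F_i$ has a density $f_i\le M$.

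**(H.4)** For almost every $u\in\mathbb R$,

$$|u|\,f_i(g_i+u)\le\Lambda\,|F_i(g_i+u)-\alpha| .$$

Hypothesis (H.4) is unchanged when the error is multiplied by a positive constant. It holds for every log-concave law with $\Lambda=1/\min(\alpha,1-\alpha)$; see Section 4.

**Theorem 1.** *Assume (H.1)–(H.3). Take $q\ge m>p$, and let $k$ be a power of two with $k\ge n^{1/(2p)}$.*

*(i) If (H.4) holds, the recursion (2)–(3), tuned as in Section 5.4, satisfies for large $n$*

$$R_n\le C\,n^{-(2p+1)/(4p+4)} .$$

*(ii) Consider any rule for choosing the thresholds, even one that sees $Y_1,\dots,Y_{i-1}$ before choosing $T_i$. For every $n$, there is an i.i.d. model satisfying (H.1)–(H.3), with Gaussian errors of known constant variance, for which*

$$R_n\ge c\,n^{-(2p+1)/(4p+4)} .$$

*(iii) Without (H.4), another tuning of the recursion gives for large $n$*

$$R_n\le C\,n^{-(p+1)/(2p+4)}\sqrt{\log n}.$$

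*The constants $c,C>0$ and the required size of $n$ depend only on $\alpha,p,q,m,C_0,C_1,M$ and, in (i), on $\Lambda$.*

The upper bounds come from an inequality in which the dimension does not appear explicitly. In the remaining statements, the covariates are $\mathcal F_i$-measurable vectors $x_i\in\mathbb R^d$, and $g_i$ is an $\mathcal F_i$-measurable $\alpha$-quantile of $F_i$. For a fixed vector $\theta$ and a fixed positive definite matrix $S$, put

$$\Phi_i=(\mu_i-\theta)^\top\Sigma_i^{-1}(\mu_i-\theta)+\operatorname{tr}(\Sigma_i^{-1}S)-d-\log\det(\Sigma_i^{-1}S).\tag{4}$$

This is twice the Kullback–Leibler divergence of $\mathcal N(\theta,S)$ from $\mathcal N(\mu_i,\Sigma_i)$. Such potentials are customary in sequential prediction (Azoury and Warmuth, 2001).

**Theorem 2.** *Assume (H.3). Suppose that, for some $\theta$, $S$ and $1\le D\le n/4$, we have $\Phi_1\le D$ and*

$$|g_i-x_i^\top\theta|\le h\delta/4,\qquad x_i^\top Sx_i\le\delta^2\qquad\text{for all } i.\tag{5}$$

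*Take $\eta=\sqrt{D/n}$ and suppose that $M\delta\le\Lambda\eta$. If either (a) hypothesis (H.4) holds, or (b) $\Lambda\ge500\,D\log n$, then*

$$R_n\le51\sqrt{\Lambda D/n}.$$

In case (a), the resulting rate is optimal whatever the geometry of the covariates. For a compact set $\mathcal X\subset\mathbb R^d$, define

$$\gamma(\delta)=\max_\pi\ \log\det\Big(I+\delta^{-2}\int xx^\top\,d\pi(x)\Big),$$

where $\pi$ ranges over the probability measures on $\mathcal X$. This is a form of the information gain of Srinivas *et al.* (2010).

**Theorem 3.** *Let $x_i\in\mathcal X$ and $g_i=x_i^\top\theta$ with $|\theta|\le1$. Let $\delta$ solve $nM^2\delta^2=\gamma(\delta)$, write $\gamma=\gamma(\delta)$, and suppose that $1\le\gamma\le n/8$.*

*(i) Under (H.3) and (H.4), the recursion with $\Sigma_1=I/\gamma$ and $\eta=\sqrt{2\gamma/n}$ satisfies $R_n\le73\sqrt{\Lambda\gamma/n}$.*

*(ii) There are a deterministic design in $\mathcal X$ and independent Gaussian errors with known variances, satisfying (H.3), for which every rule has*

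$$\sup_{|\theta|\le1}R_n\ge c\sqrt{\gamma/n},$$

*even if it observes the past responses. Here $c>0$ depends only on $\alpha$.*

For the unit ball, $\gamma(\delta)=d\log(1+1/(d\delta^2))$. The density bound $M$ then affects the rate only through a logarithm, and this logarithm is necessary.

The last result concerns search with wrong answers, where there is no density.

**Theorem 4.** *Let $g_i=x_i^\top\theta$ for $i\ge1$, with $|\theta|\le1$ and $|x_i|\le1$. Suppose that the observed bit is $\mathbf 1\{g_i\le T_i\}$, reversed with a probability at most $1/2-\lambda$, where $\lambda>0$. This probability may depend on $\mathcal F_i$ but not on $\zeta_i$. For $\varepsilon,\beta\in(0,1/2)$, use (2) with*

$$\alpha=\tfrac12,\qquad\Lambda=1,\qquad\Sigma_1=I,\qquad\eta=\lambda/120,\qquad\delta=\beta\varepsilon^2/(96d).$$

*Whenever $x_i^\top\Sigma_ix_i\le32\delta^2$, take $T_i=x_i^\top\mu_i$ instead and skip the update.*

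*Then the expected total number of updates is $O(\lambda^{-2}d\log(d/(\beta\varepsilon)))$. With probability at least $1-\beta$, all other trials satisfy $|T_i-g_i|\le\varepsilon$.*

## 4. Some comments

(i) Hypothesis (H.4) holds for every unimodal density $f$ with $\sup f\le\Lambda f(g)$, where $g$ is its $\alpha$-quantile. Indeed, between $g$ and $g+u$ the density is at least $\min\{f(g),f(g+u)\}\ge f(g+u)/\Lambda$. For a log-concave law, $f\circ F^{-1}$ is concave (Bobkov, 1996), so $\sup f\le f(g)/\min(\alpha,1-\alpha)$.

It also holds, for some $\Lambda$, for any fixed error density that is continuous and positive at $0$ and has $(1+|u|)f(u)$ bounded. The class is stable under changes of scale, and under mixtures of laws with the same $\alpha$-quantile. It therefore contains, for instance, Cauchy errors with arbitrary unobserved scales. The density may even vanish at the quantile: for the median, a density proportional to $|u|^ae^{-|u|}$ with $a\ge0$ satisfies (H.4) with $\Lambda=a+1$.

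(ii) Theorem 1 also provides an estimator of $\Psi_\alpha$. With probability at least one half, the randomization moves $T_i$ away from $g_i$. Hence

$$|F_i(x_i^\top\mu_i)-\alpha|\le2\,\mathbb E_i|F_i(T_i)-\alpha| .$$

For i.i.d. data, choose $\widehat\Psi$ uniformly among $\widehat\Psi_1,\dots,\widehat\Psi_n$. Its expected coverage error on a new curve $X$ is at most $2R_n$. If the error density is also at least $c_0$ on $[-r_0,r_0]$, then

$$\mathbb E\min\{|\langle\widehat\Psi-\Psi_\alpha,X\rangle|,\,r_0\}\le2R_n/c_0 .$$

In this first-moment sense, the rate of Theorem 1(i) is faster than Stone's $n^{-p/(2p+1)}$. Its exponent corresponds to the one found for mean regression by Crambes, Kneip and Sarda (2009), in the limiting case of curves with no smoothness.

(iii) The penalized estimator of Cardot *et al.* (2005) does not reach this rate under our hypotheses, even though it observes the responses and however its knots and penalty are chosen.

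To see this, let $\Psi_\alpha=0$ and let $X$ be the constant function $A$, with $A$ uniform on $\{\pm1,\pm n^{-1/4}\}$. Take Gaussian errors with $\alpha$-quantile zero, and with standard deviation $\sqrt n$ if $|A|=1$ and $1$ otherwise. The penalty ignores constants, so $\widehat a=\int\widehat\Psi$ minimizes the unpenalized check criterion in the scalar model $Y=aA+\text{error}$.

The derivative of this criterion at $a=1$ is a positive multiple of $\sum_iA_i(\mathbf 1\{Y_i\le A_i\}-\alpha)$. The summands are bounded, with mean $O(n^{-1/2})$ and variance tending to $\alpha(1-\alpha)/2$. By the central limit theorem, $\widehat a\ge1$ with probability bounded away from zero. The expected coverage error is therefore at least of order $n^{-1/4}$.

(iv) With exact answers, Lobel *et al.* (2018) obtain $O(d\log(d/\varepsilon))$ inaccurate thresholds by computing centroids of convex bodies. The ellipsoid method of Cohen *et al.* (2020) is cheaper but gives $O(d^2\log(d/\varepsilon))$. For fixed $\lambda$ and $\beta$, Theorem 4 has the first order at the cost of an ellipsoid update, and it tolerates random wrong answers.

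(v) The results have three limits. They control an expected average over trials, and not each threshold. The tuning uses $n$, $p$ and the constants in the hypotheses. Finally, we do not claim that the rate in Theorem 1(iii) is optimal. We do not know whether, without (H.4), the rate in Theorem 1(i) can be reached from exceedances in polynomial time.

## 5. Proofs

The proofs rest on two lemmas about a single trial. We condition on $\mathcal F_i$ and drop the index $i$. The lemmas use only (5) and the following properties of the observation:

$$|\xi|\le1,\qquad \mathbb E_i[\xi\mid\zeta]=G(U),\qquad U=(T-g)/\sigma,$$

where $G$ is nondecreasing and $uG(u)\ge0$ for all $u$. In the quantile model, $G(u)=F(g+\sigma u)-\alpha$. Put

$$z=\frac{x^\top(\mu-\theta)}{\sigma},\qquad e=\mathbb E_i|G(U)|,\qquad b=\mathbb E_i[\zeta G(U)],\qquad W=\mathbb E_i[UG(U)].$$

By (5), $U=z+a+h\zeta$ for an $\mathcal F_i$-measurable $a$ with $|a|\le h/4$. The last three terms of (4) have a nonnegative sum, so the Cauchy–Schwarz inequality gives

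$$\big(x^\top(\mu-\theta)\big)^2\le(x^\top\Sigma x)\,\Phi,\qquad\text{and hence}\qquad z^2\le\Phi.\tag{6}$$

Call the trial *regular* if at least one of the following conditions holds.

- **(R.1)** $G$ is locally absolutely continuous away from $0$, and $|u|G'(u)\le\Lambda|G(u)|$ almost everywhere.
- **(R.2)** $\Phi\le\Lambda/4$.

Hypothesis (H.4) implies (R.1), whatever the value of $\sigma$.

**Lemma 1.** *We always have $0\le b\le e$ and $W+hb\ge he$. At a regular trial, we also have $4hbz^2\le W+hb$.*

**Lemma 2.** *At a regular trial,*

$$\mathbb E_i[\Phi_{i+1}-\Phi_i]\le-\frac{\eta h}{2}\,e+8\eta h\,b\,\frac{\delta^2}{\sigma^2}+3\eta^2.\tag{7}$$

*Under (R.2), we also have $|\Phi_{i+1}-\Phi_i|\le3\eta(1+\sqrt{\Phi_i})$.*

We first deduce Theorem 2, and then prove the lemmas and the other theorems.

### 5.1. Proof of Theorem 2

Integration by parts in $\zeta$ gives

$$b=\frac h2\,\mathbb E_i[(1-\zeta^2)G'(U)]\tag{8}$$

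whenever $G$ is absolutely continuous on the range of $U$. Under (H.3) we have $G'\le M\sigma$, so $b\le hM\sigma/3$. Since $\sigma\ge\delta$ and $h^2M\delta\le\eta/25$, the middle term of (7) is at most $\eta^2$. Thus, at every regular trial,

$$\mathbb E_i[\Phi_{i+1}-\Phi_i]\le-\frac{\eta h}{2}\,\mathbb E_i|F_i(T_i)-\alpha|+4\eta^2.\tag{9}$$

In case (a), all trials are regular. Summing (9) and using $\Phi_{n+1}\ge0$ gives

$$\frac{\eta h}{2}\,nR_n\le D+4n\eta^2=5D .$$

This is $R_n\le50\sqrt{\Lambda D/n}$.

In case (b), let $\tau$ be the first $i\le n$ with $\Phi_i>\Lambda/4$, and let $\tau=n+1$ if there is none. The trials $i<\tau$ are regular, and $\{i<\tau\}\in\mathcal F_i$. Summing (9) over these trials gives

$$R_n\le50\sqrt{\Lambda D/n}+P(\tau\le n).$$

To bound the last term, put $V_i=\sqrt{D+\Phi_i}$. For $i<\tau$, Lemma 2 and $D\ge1$ give

$$|V_{i+1}-V_i|\le\frac{3\eta(1+\sqrt{\Phi_i})}{V_i}\le5\eta .$$

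By concavity of the square root and (9), we also have $\mathbb E_i[V_{i+1}-V_i]\le2\eta^2/\sqrt D$. The total drift before $\tau$ is therefore at most $2\sqrt D$.

By the maximal Azuma–Hoeffding inequality, the martingale part of the stopped process exceeds $y$ with probability at most $\exp(-y^2/(50D))$. Take $y=\sqrt{50D\log n}$. With probability at least $1-1/n$,

$$V_\tau\le\sqrt{2D}+2\sqrt D+\sqrt{50D\log n}\le11\sqrt{D\log n}.$$

On this event $\Phi_\tau\le121D\log n<\Lambda/4$, so $\tau=n+1$. Hence $P(\tau\le n)\le1/n\le\sqrt{\Lambda D/n}$. ∎

### 5.2. Proof of Lemma 1

The inequality $b\le e$ is immediate. For the next two inequalities, write

$$G=\int_0^\infty\big(\mathbf 1\{G>t\}-\mathbf 1\{G<-t\}\big)\,dt .$$

The quantities $e$, $b$ and $W$ are additive along this decomposition. By symmetry, it is enough to treat $G(u)=\mathbf 1\{u>u_0\}$ with $u_0\ge0$.

If $P(U>u_0\mid\mathcal F_i)=0$, all three quantities vanish. Otherwise, up to a null set, $\{U>u_0\}=\{\zeta>y\}$ for some $y\in[-1,1)$. On this event $U\ge h(\zeta-y)$, and the conditional mean of $\zeta$ is $(1+y)/2$. Therefore $b=e(1+y)/2\ge0$, and

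$$W+hb\ge he\,\frac{1-y}{2}+he\,\frac{1+y}{2}=he .$$

We turn to the last assertion. If $|z|\le1/2$, then $4hbz^2\le hb$, and we are done since $W\ge0$. Suppose that $|z|>1/2$. As $|U-z|\le5h/4\le1/4$, we have $|U|\ge|z|/2$.

Under (R.1), formula (8) gives

$$bz^2\le\frac h2\,\mathbb E_i[4U^2G'(U)]\le2h\Lambda W .$$

Hence $4hbz^2\le8h^2\Lambda W\le W$.

Under (R.2), we have $|z|\le\sqrt\Lambda/2$ by (6), and $b\le e\le2W/|z|$. Hence $4hbz^2\le8h|z|W\le W$. ∎

### 5.3. Proof of Lemma 2

Put

$$v=x/\sigma,\qquad r=v^\top\Sigma v,\qquad s=v^\top Sv,\qquad\kappa=4\eta h\xi\zeta .$$

Then $0\le s\le1-r=\delta^2/\sigma^2$ and $|\kappa|\le4\eta/5\le2/5$. The update in (2) is $\Sigma_{i+1}^{-1}=\Sigma_i^{-1}+\kappa vv^\top$. It multiplies $\det\Sigma_i^{-1}$ by $1+\kappa r$, and it gives $v^\top\Sigma_{i+1}v=r/(1+\kappa r)$. Substituting $\mu_{i+1}=\mu_i-\eta\xi\Sigma_{i+1}v$ in (4) yields the identity

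$$\Phi_{i+1}-\Phi_i=-2\eta\xi z+\kappa(z^2+s)-\log(1+\kappa r)+\frac{\eta^2\xi^2r}{1+\kappa r}.\tag{10}$$

Together with (6), this shows that each $\Phi_i$ is bounded, so all expectations exist.

Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we get

$$\Phi_{i+1}-\Phi_i\le-2\eta\,\xi(z+2h\zeta)+4\eta h\,\xi\zeta\,(z^2+s+1-r)+3\eta^2 .$$

Now $z+2h\zeta=U+h\zeta-a$, so that

$$\mathbb E_i[\xi(z+2h\zeta)]\ge W+hb-he/4 .$$

Also $\mathbb E_i[\xi\zeta]=b\ge0$. It follows that

$$\mathbb E_i[\Phi_{i+1}-\Phi_i]\le-2\eta(W+hb)+\frac{\eta he}{2}+4\eta hbz^2+8\eta hb\frac{\delta^2}{\sigma^2}+3\eta^2 .$$

By Lemma 1, the first three terms sum to at most $-\eta(W+hb)+\eta he/2\le-\eta he/2$. This proves (7).

Under (R.2), we have $4h|z|\le2/5$. The four terms of (10) are then bounded in absolute value by

$$2\eta|z|,\qquad\tfrac25\eta|z|+\tfrac45\eta,\qquad\tfrac43\eta,\qquad\tfrac56\eta .$$

Their sum is at most $3\eta(1+|z|)$, and (6) completes the proof. ∎

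### 5.4. Proof of Theorem 1

*Upper bounds.* Write $k=2^K$. Let $N=2^J\le k$, and take

$$\delta=N^{-p-1/2},\qquad S=(\delta/C_0)^2\,\mathbf H_k^{-1}.$$

The number $x_i^\top\mathbf H_k^{-1}x_i$ is the squared norm of the projection of $X_i$ on the spline space. Hence $x_i^\top Sx_i\le\delta^2$.

By (H.2), for every $j\ge0$ there is a spline $\Psi_j$ of degree $q$ on $2^j$ equal intervals with $\|\Psi_j-\Psi_\alpha\|_\infty\le C2^{-jp}$ (de Boor, 1978). These spline spaces are nested. Let $\theta$ be the coefficient vector of $\Psi_K$. Then

$$|g_i-x_i^\top\theta|\le Ck^{-p}\le Cn^{-1/2}.\tag{11}$$

We now bound $\Phi_1$. By scaling, a spline $f$ on $2^j$ equal intervals satisfies $\|f^{(m)}\|\le C2^{jm}\|f\|$. Apply this to $\Psi_0$ and to the differences $\Psi_j-\Psi_{j-1}$ for $j\le J$. Since $m>p$, we obtain

$$\|\Psi_J\|^2+\|\Psi_J^{(m)}\|^2\le CN^{2(m-p)}.$$

For positive definite matrices $P$ and $Q$, one has

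$$(u+w)^\top(P+Q)^{-1}(u+w)\le u^\top P^{-1}u+w^\top Q^{-1}w .$$

Apply this to (3) and to the decomposition $\Psi_K=(\Psi_K-\Psi_J)+\Psi_J$. It gives

$$\theta^\top\Sigma_1^{-1}\theta\le\frac{C_0^2}{\delta^2}\Big(\|\Psi_K-\Psi_J\|^2+N^{-2m}\big(\|\Psi_J\|^2+\|\Psi_J^{(m)}\|^2\big)\Big)\le CN .$$

Let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $\mathbf H_k(\mathbf H_k+\mathbf G_k)^{-1}$. They are the min–max values of $\|f\|^2/(\|f\|^2+\|f^{(m)}\|^2)$ on the spline space. If $f$ is orthogonal to the piecewise polynomials of degree less than $m$ on $l$ equal intervals, Poincaré's inequality gives $\|f\|\le Cl^{-m}\|f^{(m)}\|$. This orthogonality imposes $ml$ linear constraints, so $\ell_j\le Cj^{-2m}$. Consequently,

$$\log\det(S^{-1}\Sigma_1)\le\sum_{j\ge1}\log\big(1+C(N/j)^{2m}\big)\le N\int_0^\infty\log(1+Ct^{-2m})\,dt\le C'N .$$

Finally, $\operatorname{tr}(\Sigma_1^{-1}S)\le d$ because $S\preceq\Sigma_1$. We have shown that $\Phi_1\le D:=C_2N$, for a constant $C_2\ge1$ that does not depend on $k$, $N$ or $n$. Take $\eta=\sqrt{D/n}$.

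For (i), let $N$ be the smallest power of two with $N^{p+1}\ge M\sqrt n$, and take $\Lambda$ from (H.4). Then $M\delta\le\sqrt{N/n}\le\eta$.

For (iii), let $N$ be the smallest power of two with $N^{p+2}\ge M\sqrt n$, and take $\Lambda=500D\log n$. Then $M\delta\le N\sqrt{N/n}\le\Lambda\eta$.

In both cases $\sqrt n\,h\delta\to\infty$. For large $n$ we therefore have (5), by (11), as well as $N\le k$ and $D\le n/4$. Theorem 2 gives $R_n\le C\sqrt{N/n}$ in the first case and $R_n\le CN\sqrt{(\log n)/n}$ in the second. These are the stated rates.

*Lower bound.* A Gaussian distribution function $F$ with standard deviation $s$ and $\alpha$-quantile $g$ satisfies

$$|F(y)-\alpha|\ge c_\alpha\min\{1,|y-g|/s\}\tag{12}$$

for a constant $c_\alpha>0$.

Let $\varphi$ be a smooth function with compact support in $(0,1)$ and $\|\varphi\|=1$. Put $N=\lceil n^{1/(2p+2)}\rceil$ and $\varphi_j(t)=\sqrt N\varphi(Nt-j+1)$ for $j\le N$. If $c_1>0$ is small enough, all the functions

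$$\Psi_\omega=c_1N^{-p-1/2}\sum_{j\le N}\omega_j\varphi_j,\qquad\omega\in\{-1,1\}^N,$$

satisfy (H.2). Let $X$ be uniform on the $2N$ curves $\pm C_0\varphi_j$. Take independent Gaussian errors with $\alpha$-quantile zero and standard deviation $1/M$. Draw $\omega$ uniformly.

Condition on $X_i=\pm C_0\varphi_j$ and on the signs other than $\omega_j$. The two possible values of $g_i$ are $\pm a$, with $a=c_1C_0N^{-p-1/2}$. The Kullback–Leibler divergence between the two corresponding laws of the past data is at most

$$2na^2M^2/N\le2c_1^2C_0^2M^2\le1/2,$$

provided $c_1$ is small enough. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $|T_i-g_i|\ge a$ with probability at least $1/4$. By (12), the average of $R_n$ over $\omega$ is at least $c_\alpha aM/4$, which proves (ii). ∎

### 5.5. Proof of Theorem 3

Let $\pi$ attain the maximum defining $\gamma$. Put $\Gamma=\int xx^\top d\pi$ and $Q=I+\Gamma/\delta^2$.

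(i) As in Kiefer and Wolfowitz (1960), differentiate the criterion in the direction of a point mass at $x\in\mathcal X$. This gives

$$x^\top Q^{-1}x\le\operatorname{tr}(Q^{-1}\Gamma)\le\delta^2\log\det Q=\delta^2\gamma ,$$

where the second inequality uses $t/(1+t)\le\log(1+t)$. Thus $S=(\gamma Q)^{-1}$ satisfies (5), and

$$\Phi_1=\gamma|\theta|^2+\operatorname{tr}Q^{-1}-d+\gamma\le2\gamma .$$

Since $M\delta=\sqrt{\gamma/n}\le\eta$, Theorem 2 applies with $D=2\gamma$.

(ii) Let $J=\lceil\gamma/2\rceil$, so that $J\le\gamma$, and put $A_1=4JI$. Recursively, let $w_j$ maximize $x^\top A_j^{-1}x$ over $\mathcal X$, call the maximum $t_j^2$, and put

$$A_{j+1}=A_j+w_jw_j^\top/t_j^2 .$$

Each step doubles the determinant. Since $A_j\succeq A_1$,

$$\gamma\le\log\frac{\det(A_j+4J\Gamma/\delta^2)}{\det A_1}\le(j-1)\log2+\frac{4Jt_j^2}{\delta^2}.$$

For $j\le J$, it follows that $t_j^2\ge\delta^2/8$.

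Let $l=\lceil n/J\rceil$, so that $n/\gamma\le l\le4n/\gamma$. The design repeats $w_1$ for $l$ trials, then $w_2$ for $l$ trials, and so on until $n$ trials have been made. In block $j$, the errors are Gaussian with $\alpha$-quantile zero and variance $s_j^2=2lt_j^2$. This variance is at least $1/(4M^2)$, so (H.3) holds.

Draw $\theta$ from $\mathcal N(0,A_1^{-1})$. During block $j$, the posterior precision is at most $A_{j+1}$. The posterior law of $g_i$ is therefore Gaussian with variance at least

$$w_j^\top A_{j+1}^{-1}w_j=t_j^2/2=s_j^2/(4l).$$

For any rule, $|T_i-g_i|\ge s_j/(4\sqrt l)$ then holds with probability at least $1/2$.

The model depends on $\theta$ only through its projection $\theta'$ on the span of $w_1,\dots,w_J$. Since $\mathbb E|\theta'|^2\le1/4$, we have $P(|\theta'|>1)\le1/4$. With probability at least $1/4$, both $|\theta'|\le1$ and the preceding lower bound on $|T_i-g_i|$ hold. By (12),

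$$\sup_{|\theta|\le1}R_n\ge\frac{c_\alpha}{16\sqrt l}\ge\frac{c_\alpha}{32}\sqrt{\frac\gamma n}.\qquad∎$$

### 5.6. Proof of Theorem 4

Take $S=\delta^2I$. Then (5) holds, and $\Phi_1\le D:=1+2d\log(1/\delta)\le3d/\delta$.

At an updating trial, $G(u)=e\operatorname{sign}(u)$ for $u\ne0$, with $e\ge\lambda$. Thus (R.1) holds. Since $b\le e$ and $\sigma^2>32\delta^2$, Lemma 2 gives

$$\mathbb E_i[\Phi_{i+1}-\Phi_i]\le-\frac{\eta h\lambda}{4}+3\eta^2=-\frac{\lambda^2}{4800}.$$

At the other trials, $\Phi$ does not change. Therefore $\Phi$ is a nonnegative supermartingale, and the expected number of updates is at most $4800D/\lambda^2$.

By the maximal inequality, $\sup_i\Phi_i\le D/\beta$ with probability at least $1-\beta$. On this event, (6) shows that every trial without an update satisfies

$$|T_i-g_i|^2\le32\delta^2D/\beta\le\varepsilon^2.\qquad∎$$

## Bibliography

Azoury, K.S. and Warmuth, M.K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, **43**, 211–246.

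Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*, **24**, 35–48.

Burnashev, M.V. and Zigangirov, K.Sh. (1974). An interval estimation problem for controlled observations. *Problems Inform. Transmission*, **10**, 223–231.

Cardot, H., Crambes, C. and Sarda, P. (2005). Quantile regression when the covariates are functions. *J. Nonparametr. Stat.*, **17**, 841–856.

Cohen, M.C., Lobel, I. and Paes Leme, R. (2020). Feature-based dynamic pricing. *Management Sci.*, **66**, 4921–4943.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.*, **37**, 35–72.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer.

Dong, H., Zheng, X., Song, X. and Wang, X. (2027). Minimax-optimal estimation and online inference for varying-coefficient quantile regression. arXiv:2612.46890.

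Fokkema, H., van der Hoeven, D., Lattimore, T. and Mayo, J.J. (2024). Online Newton method for bandit convex optimisation. *Proc. COLT*.

Kato, K. (2012). Estimation in functional linear quantile regression. *Ann. Statist.*, **40**, 3108–3136.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*, **12**, 363–366.

Kiyani, S., Pappas, G. and Hassani, H. (2024). Conformal prediction with learned features. *Proc. ICML*; arXiv:2404.17487.

Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *Proc. COLT*.

Liu, A., Paes Leme, R. and Schneider, J. (2021). Optimal contextual pricing and extensions. *Proc. SODA*; arXiv:2003.01703.

Lobel, I., Paes Leme, R. and Vladu, A. (2018). Multidimensional binary search for contextual decision-making. *Oper. Res.*, **66**, 1346–1361.

Paes Leme, R., Podimata, C. and Schneider, J. (2022). Corruption-robust contextual search through density updates. *Proc. COLT*; extended version arXiv:2206.07528.

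Polyak, B.T. and Juditsky, A.B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, **30**, 838–855.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.*, **22**, 400–407.

Spall, J.C. (2000). Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Control*, **45**, 1839–1853.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *Proc. ICML*.

Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, **17**, 211–225.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

Venter, J.H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.*, **38**, 181–190.
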